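# Overshoot of the spectral radius in flow-controlled Gaussian echo-state networks with shared input

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow control is a local synaptic scaling rule meant to steer the spectral radius $R_{\rm a}$ of an echo-state network to a target $R_{\rm t}$. In simulations it ends above the target when the neurons share their input. We ask which value it reaches instead.

We answer this question for large networks with dense Gaussian weights, zero biases and $0<R_{\rm t}<1$. The input is weak, binary and independent in time, and comes from a fixed number $D$ of equally strong sources. With probability tending to one, the linearized network has a stable stationary state whose spectral radius converges to a number $F_D(R_{\rm t})$, given by an explicit self-consistency equation. For homogeneous input weights, a slow trial-wise version of the rule brings a weakly driven tanh network from uniform subcritical gains arbitrarily close to this state.

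The limit lies strictly between $R_{\rm t}$ and $1$, so the overshoot does not vanish with the input strength. For a single source, $F_1^2\sim\frac12R_{\rm t}\log(1/R_{\rm t})$ at small targets, while close to criticality the network keeps only the fraction $2/(e^2-1)$ of the requested stability margin. With saturating homogeneous input from one source, the trial-wise rule can push $R_{\rm a}$ beyond any bound.

**Keywords:** echo-state networks, flow control, homeostasis, spectral radius, correlated input, random matrices

## 1 Introduction

The spectral radius of the recurrent weight matrix sets the time over which a weakly driven echo-state network remembers its input (Jaeger, 2001). Schubert and Gros (2021) proposed that neurons can regulate this global quantity with local information. Under their rule, flow control, each neuron rescales its recurrent synapses until its mean squared recurrent input is $R_{\rm t}^2$ times its mean squared activity. Their simulations reached the target for independent inputs. For a shared binary input the local rule overshot, although a population-averaged version did not. They attributed the deviation to cross-correlations and left its size undetermined.

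Input is known to shape the outcome of homeostasis in other models (Zierenberg et al., 2018). The closest theory for our problem concerns batch normalization, which also divides the input of each unit by its own amplitude. Yang et al. (2019) showed, within mean-field theory, that this inflates gradients in feed-forward networks with independent layers. The covariance of a normalized Gaussian vector is also studied in statistics (Dürre et al., 2016). Neither setting involves a recurrent matrix or its eigenvalues.

The recurrent problem has two further difficulties. The gains shape the correlations that determine them. They also become functions of the weight matrix, whereas the results that identify the spectral radius with the root-mean-square gain assume fixed variance profiles (Rajan and Abbott, 2006; Ahmadian et al., 2015; Alt et al., 2021).

In the present study we treat both difficulties and obtain, to our knowledge, the first quantitative law for the overshoot. We state the law in Section 2.2. Sections 2.3 and 2.4 show that it describes the stationary state and the adaptation process of large networks, and Section 2.5 treats saturating input. All proofs are in Section 5.

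## 2 Results

### 2.1 Model

The network is

$$x_{{\rm r},i}(t)=a_i\sum_{j=1}^N W_{ij}y_j(t-1),\qquad y_i(t)=\tanh\big(x_{{\rm r},i}(t)+\sigma\,w_i\cdot u(t)\big).\tag{1}$$

The $W_{ij}$ are independent $\mathcal N(0,1/N)$, and the $u(t)$ are independent and uniform on $\{\pm1\}^D$. We write $W_a={\rm diag}(a)W$ and denote its spectral radius by $R_{\rm a}=\rho(W_a)$. The number of sources $D$ and the target $R=R_{\rm t}\in(0,1)$ are fixed. The input weights $w_i\in\mathbb R^D$ are deterministic, with

$$\frac1N\sum_i w_iw_i^{\top}\to\frac{1-R^2}{D}I_D,\qquad N^{-2}\le|w_i|\le\log N .\tag{2}$$

The factor $1-R^2$ is a convention that can be absorbed into $\sigma$. Gaussian input weights are covered by conditioning on them. We call the weights *homogeneous* if $|w_i|^2=1-R^2$ for all $i$. For any array indexed by neurons, $\|v\|^2=N^{-1}\sum_i|v_i|^2$.

Flow control multiplies $a_i$ by $1+\epsilon_{\rm a}\Delta R_i(t)$, where

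$$\Delta R_i(t)=R^2y_i^2(t-1)-x_{{\rm r},i}^2(t).$$

We use two slow versions of this rule.

- *Averaged.* With $\langle\cdot\rangle$ the stationary average at fixed gains,
$$\dot a_i=a_i\langle\Delta R_i\rangle/\sigma^2.\tag{3}$$
- *Trial-wise.* A trial starts from $y(0)=0$ and runs for $T$ steps with fixed gains and fresh input. With the bar denoting the average over the trial, the gains are then updated by
$$a_i\leftarrow a_i\big(1-2\epsilon_{\rm a}\overline{\Delta R_i}\big)^{-1/2}.\tag{4}$$
This factor equals $1+\epsilon_{\rm a}\overline{\Delta R_i}$ to first order.

The *linear network* is (1) with $\tanh$ replaced by the identity.

### 2.2 Self-consistent spectral radius

Let $\chi_0,\chi_1,\dots$ be independent chi-square variables with $D$ degrees of freedom, divided by $D$. Consider probability vectors $(p_k)_{k\ge0}$ that satisfy

$$p_0=1-R^2,\qquad p_{k+1}=R^2\,{\rm E}\Big[\frac{p_k\chi_k}{Q}\Big],\qquad Q=\sum_{k\ge0}p_k\chi_k,\tag{5}$$

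and set

$$F_D(R)^2=R^2\,{\rm E}[1/Q].\tag{6}$$

Here $p_k$ will be the share of the activity caused by the input $k$ steps earlier. The variable $Q$ describes the variance of the unscaled recurrent input of a randomly chosen neuron.

**Theorem 1.** *Equation (5) has exactly one solution, and $R<F_D(R)<1$. As $R\to0$,*

$$F_1^2\sim\frac R2\log\frac1R,\qquad F_2^2\sim2R^2\log\frac1R,\qquad F_D^2\sim\frac{D}{D-2}R^2\quad(D\ge3).\tag{7}$$

*As $R\to1$,*

$$\frac{1-F_D(R)}{1-R}\to\frac{2/D}{e^{2/D}-1}.\tag{8}$$

### 2.3 Stationary state

**Theorem 2.** *Assume (2). With probability tending to one as $N\to\infty$, the flow (3) of the linear network has a linearly stable stationary state $a^*$ with positive gains. In probability, and for each fixed $k$,*

$$\rho(W_{a^*})\to F_D(R),\qquad\|a^*\|\to F_D(R),\qquad\|W_{a^*}^kw\|^2\to p_k .$$

*For each such realization of $W$, the tanh network has, for all small $\sigma>0$, a linearly stable stationary state that tends to $a^*$ as $\sigma\to0$.*

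The limit is thus the same for homogeneous and heterogeneous input weights.

### 2.4 Adaptation dynamics

The next result shows that adaptation finds this state, at an input strength that does not depend on $N$.

**Theorem 3.** *Assume (2) with homogeneous weights. Start the tanh network from $a_i=a_0\in(0,1)$ and apply (4) with $2\epsilon_{\rm a}=\eta/[\sigma^2R^2(1-R^2)]$. For every $\varepsilon>0$ there are $\eta_0,\tau_0>0$ with the following property. Fix $0<\eta\le\eta_0$ and $n\ge\tau_0/\eta$, and then fix $\sigma$ small enough and $T$ large enough. After $n$ trials,*

$$\liminf_{N\to\infty}{\rm P}\big(|R_{\rm a}-F_D(R)|\le\varepsilon\ \text{ and }\ \|a-a^*\|\le\varepsilon\big)\ge1-\varepsilon .$$

### 2.5 Saturating input

The bound $R_{\rm a}<1$ depends on the input being weak.

**Theorem 4.** *Let $D=1$, with homogeneous weights and initial gains $a_i=a_0>0$. Fix $T\ge2$ and $0<2\epsilon_{\rm a}R^2<1$, and put $q=1-2\epsilon_{\rm a}R^2(1-1/T)$. After $n$ trials of (4), as first $N\to\infty$ and then $\sigma\to\infty$,*

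$$R_{\rm a}^2\to{\rm E}\big[(q^na_0^{-2}+(1-q^n)\chi_0/R^2)^{-1}\big]$$

*in probability. For large $n$ this limit grows like $\sqrt{\pi/2}\,a_0R\,q^{-n/2}$.*

## 3 Discussion

Shared input concentrates the activity in a few directions. Some rows of $W$ are nearly orthogonal to these directions, so the corresponding neurons receive little recurrent input and raise their gains. A generic perturbation sees these large gains in full. This is why (6) contains ${\rm E}[1/Q]$, which exceeds $1/{\rm E}[Q]=1$.

For one or two sources, ${\rm E}[1/\chi_0]$ is infinite. The mean squared gain then stays finite only because echoes of earlier inputs supply further directions. Small targets weaken these echoes, and the relative overshoot in (7) diverges.

Schubert and Gros observed that the line $R_{\rm a}=1$ approaches $R_{\rm t}=1$ for vanishing input. Our result agrees with this observation, but shows that weak input still produces an overshoot at every subcritical target. By (8), the relaxation time $-1/\log R_{\rm a}$ of a nearly critical network with one source is about $(e^2-1)/2\approx3.19$ times the requested one.

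The results have several limits. The original simulations used sparse weights, adaptive biases and updates at every time step, and our proofs do not cover these features. In Theorem 3, the admissible $\sigma$ and $T$ depend on $\eta$ and $n$. We have also not excluded further stationary states at finite $N$.

## 4 Conclusion

In the setting studied here, flow control under weak shared input regulates the spectral radius to $F_D(R_{\rm t})$ instead of $R_{\rm t}$. The error depends only on the target and the number of sources, so it can be computed in advance. The passage from this regime to the unbounded overshoot under saturating input remains open.

## 5 Materials and methods

We write $F=F_D(R)$. The letter $c$ denotes positive constants that may change between occurrences.

### 5.1 Normalized Gaussian vectors

The first lemma rests on the integral representation used by Dürre et al. (2016) and Yang et al. (2019).

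**Lemma 1.** *Let $g$ be a standard Gaussian vector of finite or countable dimension. Let $Q=b+|Cg|^2$, with $b\ge0$, $C$ Hilbert–Schmidt and ${\rm E}[1/Q]<\infty$. Then ${\rm E}[gg^\top/Q]={\rm E}[1/Q](I-\Delta)$, where $\Delta\succeq0$ and ${\rm tr}\,\Delta\le2$.*

*Proof.* Diagonalize $C^\top C$, with eigenvalues $s_j$. Off-diagonal entries vanish by symmetry. With $\Psi(t)={\rm E}e^{-tQ}=e^{-tb}\prod_j(1+2ts_j)^{-1/2}$,

$${\rm E}[1/Q]=\int_0^\infty\Psi\,dt,\qquad{\rm E}[g_j^2/Q]=\int_0^\infty\frac{\Psi}{1+2ts_j}\,dt .$$

The differences between these integrals are nonnegative. Their sum over $j$ is at most $-2\int t\Psi'\,dt=2\int\Psi\,dt$. ∎

Hence, if $Z_0,Z_1,\dots$ are independent nonzero linear images of $g$,

$${\rm E}[|Z_k|^2/Q]=(1-d_k)\,{\rm E}|Z_k|^2\,{\rm E}[1/Q],\qquad0\le d_k<1,\quad\sum_kd_k\le2 .\tag{9}$$

We also use the algebraic identity

$$|\alpha h-\alpha'h'|^2=\alpha\alpha'|h-h'|^2+(\alpha-\alpha')(\alpha|h|^2-\alpha'|h'|^2).\tag{10}$$

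If $\alpha=\min(\Lambda,1/|h|)$ and $\alpha'=\min(\Lambda,1/|h'|)$ with $\Lambda\le\infty$, the last term is nonpositive. In that case

$$|\alpha h-\alpha'h'|^2\le\tfrac12(\alpha^2+\alpha'^2)|h-h'|^2 .\tag{11}$$

Let $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^D)$, whose components we call lags. For trace-class covariances on $\mathcal H$, let $\mathsf d(\Gamma,\Gamma')^2$ be the infimum of ${\rm E}|X-X'|^2$ over pairs with second moments $\Gamma$ and $\Gamma'$. Centered jointly Gaussian pairs suffice, since only joint second moments enter. This is the Bures–Wasserstein metric. It induces the trace-norm topology and satisfies $\mathsf d^2\le\|\Gamma-\Gamma'\|_{\rm tr}$ (Powers and Størmer, 1970; Masarotto et al., 2019).

For $X\sim\mathcal N(0,\Gamma)$ put

$$f(\Gamma)^2=R^2\,{\rm E}|X|^{-2},\qquad\mathcal M\Gamma=\frac{1-R^2}{D}I_D\oplus R^2\,{\rm E}\frac{XX^\top}{|X|^2}.$$

The first block occupies lag zero and the second is shifted by one lag. Equations (9) and (11) give

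$$\mathsf d(\mathcal M\Gamma,\mathcal M\Gamma')^2\le\tfrac12\big(f(\Gamma)^2+f(\Gamma')^2\big)\,\mathsf d(\Gamma,\Gamma')^2 .\tag{12}$$

### 5.2 Self-consistency equation: proof of Theorem 1

*Existence.* Let $\mathcal P$ consist of the nonincreasing nonnegative sequences with $p_0=1-R^2$ and $b:=1-\sum_kp_k\ge0$. This set is convex and compact in $\ell^2$. On $\mathcal P$ define

$$Q=b+\sum_kp_k\chi_k=1+\sum_kp_k(\chi_k-1),$$

which is mean-square continuous in $p$. With $\nu=2/D$,

$$\Psi(t)=e^{-tb}\prod_k(1+\nu tp_k)^{-1/\nu},\qquad{\rm E}[\chi_k/Q]=\int_0^\infty\frac{\Psi}{1+\nu tp_k}\,dt .\tag{13}$$

It follows that $p_k{\rm E}[\chi_k/Q]$ is nonincreasing in $k$. Also ${\rm E}[\chi_0/Q]\le{\rm E}[\chi_k/Q]\le{\rm E}[1/Q]$, and therefore ${\rm E}[\chi_0/Q]\le{\rm E}[Q/Q]=1$. So the right side of (5) maps $\mathcal P$ into itself. It is continuous by bounded convergence, and Schauder's theorem gives a fixed point.

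At a fixed point all $p_k$ are positive, so ${\rm E}[1/Q]<\infty$. By (9), $p_{k+1}=F^2(1-d_k)p_k$ and $p_k\ge cF^{2k}$. Summability forces $F<1$. Summing (5) gives $b=F^2b$, so $b=0$. Jensen's inequality gives $F>R$.

*Uniqueness.* The argument for $F<1$ applies to every solution of (5). Each solution gives a fixed point $\Gamma_*=\bigoplus_kp_kI_D/D$ of $\mathcal M$, with $f(\Gamma_*)=F$. By (12), any two of them coincide.

*Small targets.* The variable $Q'=Q-p_0\chi_0$ has mean $R^2$. Hence $Q\to\chi_0$ in probability and $p_1\sim R^2$. For $D\ge3$, dominated convergence gives ${\rm E}[1/Q]\to D/(D-2)$. For $D=2$,

$$\frac{e^{-R^2t}}{1+t}\le\Psi(t)\le\frac1{(1+tp_0)(1+tp_1)},$$

and both bounds have integrals asymptotic to $\log R^{-2}$.

For $D=1$, Jensen's inequality in $Q'$ gives

$$\sum_{k\ge2}p_k=R^2\,{\rm E}\frac{Q'}{p_0\chi_0+Q'}\le R^2\,{\rm E}\frac{R^2}{p_0\chi_0+R^2}=O(R^3).$$

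The event $\{\chi_0\le R^2,\ \chi_1\ge1,\ \sum_{k\ge2}p_k\chi_k\le R^2\}$ has probability at least $cR$, so $p_2\ge cR^3$. The ranges $t\le R^{-2}$ and $t\ge R^{-3}$ contribute $O(1/R)$ to $\int\Psi$, as one sees by keeping one and three factors of (13), respectively. Between them,

$$\Psi(t)=\frac{1+O(1/(tR^2))+O(tR^3)}{2t\sqrt{p_0p_1}} .$$

Thus $\int\Psi\sim\log(1/R)/(2R)$, which completes (7).

*Targets near one.* Put $\delta=1-R^2$ and $\gamma=1-F^2\in(0,\delta)$. Since $p_k\le\delta$, concavity of the logarithm gives

$$e^{-t}\le\Psi(t)\le(1+\nu\delta t)^{-1/(\nu\delta)}.$$

By (13) and dominated convergence, $d_k=\nu p_k(1+o(1))$ uniformly in $k$. Therefore $p_k-p_{k+1}=(1+o(1))\,p_k(\gamma+\nu p_k)$, and $p_{k+1}/p_k\to1$ uniformly. It follows that

$$1=\sum_kp_k=(1+o(1))\int_0^\delta\frac{dp}{\gamma+\nu p}=\frac{1+o(1)}\nu\log\Big(1+\frac{\nu\delta}\gamma\Big).$$

So $\gamma/\delta\to\nu/(e^\nu-1)$, which is (8). ∎

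### 5.3 Revealing the weight matrix

We use the Gaussian conditioning method of Bolthausen (2014). As in Li and Wei (2022), we combine it with estimates that are uniform in the coefficients, so that the number of steps can grow with $N$.

Set $L=\lceil\log^3N\rceil$ and $m=L^3$. A quantity is *negligible* if it is $O(e^{-cL})$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-N^c})$. For example, $\|W\|_{\rm op}\le3$ w.o.p.

A *procedure* multiplies $W$ successively with at most $m$ vectors. Each vector is a function of the earlier products and of randomness independent of $W$. Orthonormalize these vectors and pad them to a list $q_1,\dots,q_m$. Given the first $j$ products, $W$ keeps its original distribution on the orthogonal complement of $q_1,\dots,q_j$. Hence $G=\sqrt N(Wq_1,\dots,Wq_m)$ has independent standard Gaussian rows $g_i$.

An array $Y\in\mathcal H^N$, or a single vector, is *visited* if its columns lie in the span of the $q_j$. There is then an operator $C_Y$, linear in $Y$, with

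$$(WY)_i=C_Yg_i,\qquad C_YC_{Y'}^\top=\frac1N\sum_iY_iY_i'^\top .$$

We write $\Gamma(Y)=C_YC_Y^\top$, $\tilde g=(1,g)$ and $\|v\|_4^4=N^{-1}\sum_iv_i^4$.

**Lemma 2.** *Fix $j$, deterministic weights $|\omega_i|\le L$, and an $N$-Lipschitz function $\phi:[0,\infty)^j\to[0,N^{1/5}]$. The following hold w.o.p. First, $\max_i|g_i|\le N^{1/10}$. Second, $\|Wv\|_4\le2\|v\|$ for all visited vectors $v$. Third, for all $C_1,\dots,C_j$ of Hilbert–Schmidt norm at most $L$, with $\phi_C(g)=\phi(|C_1g|,\dots,|C_jg|)$,*

$$\Big\|\frac1N\sum_i\omega_i\Big(\phi_C(g_i)\tilde g_i\tilde g_i^\top-{\rm E}\big[\phi_C(g)\tilde g\tilde g^\top\big]\Big)\Big\|_{\rm op}\le N^{-1/4}.$$

*Proof.* The first claim is a Gaussian tail bound. For a fixed unit vector $z$, the function $\|Gz\|_4$ is $N^{-1/4}$-Lipschitz in $G$ and has mean at most $3^{1/4}<3/2$. Concentration and a $1/4$-net give the second claim.

For the third, fix the $C$'s. Each matrix entry is an average of independent variables of subexponential norm $O(LN^{1/5})$. By Bernstein's inequality, it exceeds $N^{-1/4}/(2m+2)$ in modulus with probability at most $\exp(-N^{1/10-o(1)})$. The operators enter only through the $m\times m$ matrices $(C_s^\top C_s)^{1/2}$. An $N^{-3}$-net of these has logarithmic size $O(m^2\log N)$. A union bound and the Lipschitz property finish the proof. ∎

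These failure probabilities do not depend on the procedure. We may therefore take union bounds over polynomially many procedures.

### 5.4 Spectral radius for adapted gains

**Lemma 3.** *Let a procedure with $O(L^2)$ products output gains $0\le a_i\le N^{1/8}$. Let $\theta_-,\theta>0$ be constants, and let $\mathcal E$ be an event determined by the procedure on which $\|a\|\ge\theta_-$. Suppose that, uniformly over continuations of the procedure, w.o.p. on $\mathcal E$,*

$$\|W_av\|\le\theta\|v\|\quad\text{for all visited }v.\tag{14}$$

*Then, on $\mathcal E$ and outside an event of vanishing probability, $\|W_a^k\|_{\rm op}\le\sqrt N\theta^k$ for $k\le L$, and*

$$\theta_--o(1)\le\rho(W_{a'})\le\theta+o(1)$$

*for all $a'$ within any given negligible distance of $a$.*

*Proof. Upper bound.* For each coordinate vector, continue the procedure by applying $W_a$ to it $L$ times. Equation (14) then bounds every column of $W_a^k$, which gives the bound on powers. For fixed $\theta'>\theta$, the Neumann series yields $\|(z-W_a)^{-1}\|_{\rm op}=O(\sqrt N)$ on $|z|\ge\theta'$. A negligible perturbation cannot create an eigenvalue there.

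*Lower bound.* We show that a trace of logarithmic order cannot be too small. Fix $0<\theta_1<\theta_-$ and $K>0$, and put $k=\lceil K\log N\rceil$. Draw $\xi\sim\mathcal N(0,I/N)$ and let $v_j=W_a^j\,{\rm diag}(a)\xi$. Let $\mathcal V$ be the span of the vectors used by the original procedure, before padding. Let $b_j$ be the Euclidean distance from $v_j$ to $\mathcal V_j=\mathcal V+{\rm span}(v_0,\dots,v_{j-1})$.

Condition on the information obtained by revealing $W$ on $\mathcal V_j$. Then $\mathcal V_{j+1}$ is known, and $v_{j+1}$ is a known vector plus $b_j\,{\rm diag}(a)\xi'$, with a fresh $\xi'\sim\mathcal N(0,I/N)$. So $b_{j+1}/b_j$ has second moment at least $\|a\|^2-mN^{-3/4}$ and is $N^{-3/8}$-Lipschitz in $\sqrt N\xi'$. The same holds for $b_0$. By Gaussian concentration, $b_{k-1}\ge\theta_1^k$ w.o.p.

Draw $\zeta$ uniformly from the unit sphere of $\mathcal V^\perp$. With probability tending to one,

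$$|\zeta^\top v_{k-1}|\ge\theta_1^k/N,\qquad|\zeta^\top v_j|\le2N^{1/8}\theta^j\quad(j<k).$$

Now resample the single Gaussian coordinate $\xi^\top W\zeta/|\xi|$ of $W$. This gives $W'=W+s\xi\zeta^\top$, and $(\mathcal E,a,W')$ has the same law as $(\mathcal E,a,W)$. Given all earlier variables, $\sqrt Ns$ is Gaussian, with a tight mean and a variance tending to one.

Consider the polynomial $P(s)={\rm tr}(W_a+sv_0\zeta^\top)^k$. Its linear coefficient is $k\,\zeta^\top v_{k-1}$. Its coefficient of order $j\ge1$ is a sum of $\binom kj$ products of $j$ overlaps $\zeta^\top v_l$, whose indices add up to $k-j$. That coefficient is thus at most $(2kN^{1/8})^j(1+\theta)^k$ in modulus. For $|s|\le N^{-2/5}$, the terms beyond a large fixed degree $j_0$ therefore sum to less than $\theta_1^kN^{-2}$.

As a polynomial in $\sqrt Ns$, the remaining part has degree at most $j_0$ and a coefficient of modulus at least $\theta_1^kN^{-3/2}$. Polynomials of degree at most $j_0$ whose largest coefficient has modulus one form a compact set. Their sublevel sets in a bounded interval hence have uniformly vanishing measure as the level tends to zero. We conclude that $|P(s)|\ge\theta_1^kN^{-2}$ with probability tending to one.

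By equality in law, the same bound holds for $|{\rm tr}\,W_a^k|$. Replacing $a$ by $a'$ changes the trace by $N^{O(k)}e^{-cL}$, which is negligible. Since $|{\rm tr}\,W_{a'}^k|\le N\rho(W_{a'})^k$, we obtain $\rho(W_{a'})\ge\theta_1e^{-3/K}-o(1)$. Finally let $K\to\infty$ and $\theta_1\to\theta_-$. ∎

### 5.5 Stationary state: proof of Theorem 2

If $\rho(W_a)<1$, the linear network has the stationary response $y_i(t)=\sigma\sum_kY_{ik}\cdot u(t-k)$. Here $Y\in\mathcal H^N$ is determined by

$$Y_i=(w_i,a_ih_i),\qquad h=WY,$$

where $(w_i,\cdot)$ places $w_i$ at lag zero and shifts the rest. With $r_i=R|w_i|/\sqrt{1-R^2}$, the flow (3) reads

$$\dot a_i=(1-R^2)\,a_i\big(r_i^2-a_i^2|h_i|^2\big).\tag{15}$$

Stationarity means $a_i=r_i/|h_i|$. We introduce a temporary cap $\Lambda=N^{1/10}$ and define

$$a_i(Y)=r_i\min\big(\Lambda,1/|(WY)_i|\big),\qquad\Phi(Y)_i=\big(w_i,\ a_i(Y)(WY)_i\big).$$

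*Step 1: an approximate solution.* Fix $\theta\in(F,1)$. On a small $\mathsf d$-ball $\mathcal B$ around $\Gamma_*$, the twenty largest eigenvalues are bounded below. Hence

$${\rm P}(|X|\le s)=O(s^{20})\qquad\text{for }X\sim\mathcal N(0,\Gamma),\ \Gamma\in\mathcal B.\tag{16}$$

By uniform integrability, $f$ is continuous on $\mathcal B$. Shrink $\mathcal B$ so that $\sup_{\mathcal B}f<\theta$. Lemmas 1 and 2 give w.o.p., uniformly over visited $Y$ with $\Gamma(Y)\in\mathcal B$ and over all visited $Z$,

$$\|a(Y)\|=f(\Gamma(Y))+o(1),\qquad\|W_{a(Y)}Z\|\le\theta\|Z\|,\qquad\|\Gamma(\Phi Y)-\mathcal M\Gamma(Y)\|_{\rm tr}=o(1).\tag{17}$$

We used $\|r\|\to R$, and (16) to remove the cap from the expectations. The block coupling lag zero to later lags has zero expectation, because the gain is even in $g_i$.

Choose a deterministic $Y^0$ such that $\Gamma(Y^0)$ is $\Gamma_*$ truncated to $L$ lags. Set $Y^{n+1}=\Phi Y^n$ for $n\le L$. This takes $O(L^2)$ products. By (12) and (17),

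$$\mathsf d(\Gamma(Y^{n+1}),\Gamma_*)\le\theta\,\mathsf d(\Gamma(Y^n),\Gamma_*)+o(1),$$

so these distances are uniformly $o(1)$. By (11) and (17), successive increments of $Y^n$ contract by the factor $\theta$. For $\bar Y=Y^L$, the residual $\|\Phi\bar Y-\bar Y\|$ is therefore negligible. Write $\bar h=W\bar Y$ and $\bar a=a(\bar Y)$. Then $\|\bar a\|\to F$, and Lemma 3 applies to $\bar a$.

*Step 2: the cap is inactive.* We use a leave-one-out argument. Fix $i$ and repeat the iteration, setting row $i$ to zero after each step. The resulting $\tilde Y^n$ do not depend on row $i$ of $W$. Each deletion has norm $O(N^{-1/2}\log N)$. Running both iterations in one procedure, the estimates of Step 1 give w.o.p.

$$\Gamma(\tilde Y^L)\in\mathcal B,\qquad\|\bar Y-\tilde Y^L\|=O(N^{-1/2}\log N).$$

Hence $|\bar h_i-(W\tilde Y^L)_i|\le|g_i|\,\|\bar Y-\tilde Y^L\|\le1/\Lambda$. Given the other rows of $W$, the vector $(W\tilde Y^L)_i$ is Gaussian with covariance $\Gamma(\tilde Y^L)$. By (16), its norm is below $3/\Lambda$ with probability $O(N^{-2})$. So $\min_i|\bar h_i|\ge2/\Lambda$ with probability tending to one.

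*Step 3: the linearization.* Let $\pi_i$ be the orthogonal projection onto $\bar h_i$. For deterministic complex $\beta_i$ with $|1-\beta_i|\le1$, define

$$(J_\beta Z)_i=\big(0,\ \bar a_i(I-\beta_i\pi_i)(WZ)_i\big).$$

Since $\|I-\beta_i\pi_i\|_{\rm op}\le1$, (17) gives $\|J_\beta Z\|\le\theta\|Z\|$ whenever the real and imaginary parts of $Z$ are visited. Apply this along the first $L$ steps of the orbit of each of the $2DLN$ coordinate arrays with lag below $2L$. On higher lags the $\pi_i$ vanish, and $J_\beta$ is $W_{\bar a}$ followed by a shift. Thus, w.o.p., $\|J_\beta^k\|_{\rm op}\le N\theta^k$ for $k\le L$, and

$$\|(I-J_\beta)^{-1}\|_{\rm op}=O(N).\tag{18}$$

Put $\lambda_i=2R^2|w_i|^2$ and $\beta_i(\mu)=\lambda_i/(\lambda_i+\mu)$ for ${\rm Re}\,\mu\ge0$. These vectors satisfy $|1-\beta_i|\le1$. By (2), they have an $N^{-3}$-net of polynomial size in the maximum norm. So (18) holds for all $\beta(\mu)$ simultaneously.

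*Step 4: an exact solution.* On the ball $\|Y-\bar Y\|\le1/N$ the cap remains inactive. There the derivative of $\Phi$ is $N$-Lipschitz, and at $\bar Y$ it equals $J=J_{\beta(0)}$. By (18), the map

$$Y\mapsto Y+(I-J)^{-1}(\Phi Y-Y)$$

is $\frac12$-Lipschitz on the ball of radius $N^{-3}$ and moves its center negligibly. It therefore has a fixed point $Y^*$ at negligible distance from $\bar Y$.

The gains $a^*=a(Y^*)$ are then at negligible distance from $\bar a$. Since $\theta>F$ was arbitrary, Lemma 3 gives $\rho(W_{a^*})\to F<1$. Thus $Y^*$ is the response for $a^*$, and $a^*$ is stationary. The other two limits follow from Step 1.

*Step 5: stability.* Suppose the Jacobian of (15) at $a^*$ has an eigenvector $(a_i^*\xi_i)_i$ with eigenvalue $\mu$, where ${\rm Re}\,\mu\ge0$. Let $Z$ be the induced variation of $Y^*$, and let $h=WY^*$. Then

$$Z_i=\big(0,\ a_i^*[(WZ)_i+\xi_ih_i]\big),\qquad\mu\xi_i=-\lambda_i\Big(\xi_i+\frac{h_i\cdot(WZ)_i}{|h_i|^2}\Big).$$

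Eliminating $\xi$ gives $Z=J^*_{\beta(\mu)}Z$, where $J^*$ is formed with $Y^*$ in place of $\bar Y$. This operator differs negligibly from $J_{\beta(\mu)}$. By (18), $Z=0$ and hence $\xi=0$, a contradiction.

Finally, fix $W$ and choose a norm in which $W_a$ is a uniform contraction for $a$ near $a^*$. The rescaled update $v\mapsto\sigma^{-1}\tanh(\sigma(W_av+wu))$ extends smoothly to $\sigma=0$. For small $\sigma$ it is a contraction of a fixed ball, for all $u$. The response is hence continuously differentiable in $(\sigma,a)$, uniformly in the input history, and so is the right side of (3). The implicit function theorem continues the stable state to small $\sigma$. ∎

### 5.6 Adaptation dynamics: proof of Theorem 3

*Step 1: the Gaussian limit.* Here $r_i=R$. For the linear network with stationary averages, (4) becomes, at each neuron,

$$a_{n+1}^{-2}=(1-\eta)a_n^{-2}+\eta|h_n|^2/R^2 .\tag{19}$$

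Let $a^{[n]}$ be the gain vectors produced by (19) when each response $Y^{[n]}$ is truncated to $L$ lags. We compute them, for a fixed number of trials, in the same procedure as $\bar Y$.

We claim that, as long as $f_n^2:={\rm E}a_n^2<1$, the joint covariance of $\bar Y,Y^{[0]},\dots,Y^{[n]}$ converges in probability in trace norm. Its limit is the covariance of a centered Gaussian family $h_*,h_0,\dots,h_n$ in $\mathcal H$ satisfying

$${\rm E}[h_jh_l^\top]=\frac{1-R^2}DI_D\oplus{\rm E}[a_ja_l\,h_jh_l^\top].\tag{20}$$

Here $h_*\sim\mathcal N(0,\Gamma_*)$, $a_*=R/|h_*|$, and the other gains obey (19).

Suppose the claim holds through trial $n-1$. The gain $a_i^{[n]}$ is a bounded Lipschitz function of the norms $|C_{Y^{[j]}}g_i|$, $j<n$. Its square has the form $1/Q$ of Lemma 1. Lemmas 1 and 2 give $\|a^{[n]}\|\to f_n$ and, on an event of probability tending to one, (14) for any $\theta\in(f_n,1)$. Lag $k$ of $Y^{[n]}$ thus has norm at most $\theta^k$.

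Lag zero equals $w$. It is asymptotically orthogonal to all later lags, because the gains are even in $g_i$. Lag $k+1$ equals $a^{[n]}$ times lag $k$ of $WY^{[n]}$, so Lemma 2 expresses its overlaps by (20) in terms of overlaps already known. For overlaps with $\bar Y$ we also use its negligible residual and (16). Induction on $k$ and the tail bound prove the claim.

The same induction shows that the limit law is invariant under separate orthogonal transformations of the lags. In particular, distinct lags are independent.

*Step 2: the limit stays subcritical.* Put

$$z_n=\frac{a_n}{a_*},\qquad\psi_n=\frac{a_n^2|h_n|^2}{R^2}-1,\qquad U(z)=\frac1z+\log z-1,\qquad V_n={\rm E}\,U(z_n).$$

The function $U\ge0$ is Volterra's Lyapunov function in the variable $1/z$. We show by induction that

$$V_n\le V_0+1,\qquad f_n^2\le1-\delta,\tag{21}$$

where $0<\delta\le1-a_0^2$ is chosen first and $\eta$ afterwards. Assume (21) up to $n$. In the next paragraph, $c$ does not depend on $\delta$, $\eta$ or $n$.

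Since $U(z)\ge1/(2z)-\log2$, Markov's inequality gives ${\rm P}(a_j\ge c)\ge3/4$ for $j\le n$. The square of a centered Gaussian variable exceeds $0.4$ times its variance with probability above $1/2$. With $p_{j,k}={\rm E}|h_{j,k}|^2$, it follows that

$${\rm E}[a_j^s|h_{j,k}|^2]\ge c\,p_{j,k}\qquad(s=2,4).$$

By (9) and (20), $p_{j,k+1}=f_j^2(1-d_k)p_{j,k}$, where now $1-d_k\ge c$ and $\sum_kd_k\le2$. Therefore

$$cf_j^{2k}\le p_{j,k}\le f_j^{2k},\qquad f_j\ge c,\qquad{\rm E}[a_n^2\psi_n]\ge\frac c{1-f_n^2}-1 .\tag{22}$$

Choose $\delta$ so small that the last bound is at least one when $f_n^2\ge1-2\delta$.

By (22), every positive or negative moment of $|h_j|$ is bounded uniformly in $\eta$ and $j\le n$. The same holds for $a_n$ by Jensen's inequality, because $a_n^{-2}$ is a convex combination of $a_0^{-2}$ and the $|h_j|^2/R^2$. Expanding $a_{n+1}=a_n(1+\eta\psi_n)^{-1/2}$, with $\psi_n\ge-1$, gives

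$$f_{n+1}^2=f_n^2-\eta\,{\rm E}[a_n^2\psi_n]+O_\delta(\eta^2),\qquad V_{n+1}=V_n-\frac\eta2\,{\rm E}\Big[\Big(1-\frac1{z_n}\Big)\psi_n\Big]+O_\delta(\eta^2).$$

If $f_n^2\ge1-2\delta$, then $f_{n+1}\le f_n$ for small $\eta$. Otherwise $f_{n+1}^2\le f_n^2/(1-\eta)\le1-\delta$. This proves the second part of (21) for $n+1$.

*Step 3: convergence.* Identity (10) reads

$$|a_nh_n-a_*h_*|^2=a_na_*|h_n-h_*|^2+R^2\Big[\Big(1-\frac1{z_n}\Big)\psi_n-\frac{(z_n-1)^2}{z_n}\Big].$$

By (20), the left side has mean ${\rm E}|h_n-h_*|^2$. By (9), the first term on the right has mean at most $\frac12(f_n^2+F^2)\,{\rm E}|h_n-h_*|^2$, which is no larger. Since $U(z)\le(z-1)^2/z$, we obtain ${\rm E}[(1-1/z_n)\psi_n]\ge V_n$. Hence

$$V_{n+1}\le(1-\eta/2)V_n+O_\delta(\eta^2).$$

For small $\eta$ this closes the induction and gives $V_n\le e^{-\eta n/2}V_0+O_\delta(\eta)$.

With the moment bounds, ${\rm E}(a_n-a_*)^2\to0$ as $\eta\to0$ and $\eta n\to\infty$. In particular $f_n\to F$. By Step 1 and Lemma 2, this expectation is the large-$N$ limit of $\|a^{[n]}-a^*\|^2$.

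*Step 4: tanh neurons and finite trials.* Fix $\eta$ and the number of trials. Let $\hat a^{[n]}$ be the actual gains, and include the actual trials in the procedure. We have $y(0)=0$ and

$$R^2(|x|+|I|)^2-x^2\le\frac{R^2}{1-R^2}I^2$$

for all real $x,I$. Hence $2\epsilon_{\rm a}\overline{\Delta R_i}\le\eta D/(1-R^2)\le1/2$ for small $\eta$. So (4) is well defined and $\hat a_i^{[n]}\le2^{n/2}$.

We show inductively that $\kappa_n=\|\hat a^{[n]}-a^{[n]}\|_4\to0$ in probability, as first $N\to\infty$ and then $(\sigma,1/T)\to0$. By Lemma 2,

$$\|(W_{\hat a^{[n]}}-W_{a^{[n]}})v\|\le2\kappa_n\|v\|\quad\text{for all visited }v.\tag{23}$$

When $\kappa_n$ is small, both matrices therefore contract visited vectors. Then $\|y(t)\|/\sigma$ is bounded uniformly in $t$ and $T$, and so is the $4$-norm of the membrane potentials divided by $\sigma$. Since $|\tanh s-s|\le s^2$, the rescaled activities and recurrent inputs stay within $O(\kappa_n+\sigma)$, in the norm $\|\cdot\|$, of those of the linear network with gains $a^{[n]}$.

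In that linear network, discarding lags beyond a fixed $K$ costs $O(\theta^K)$. The empirical second moments of $(u(t),\dots,u(t-K))$ tend to the identity as $T\to\infty$. So the actual and the ideal values of $\overline{\Delta R_i}/\sigma^2$ differ by a vanishing amount in mean absolute value over $i$. The update is bounded and Lipschitz on the range that occurs. Hence $\kappa_{n+1}\to0$.

By (23), Lemma 3 applies to $\hat a^{[n]}$ with $\theta_-$ and $\theta$ arbitrarily close to $f_n$, on an event of probability arbitrarily close to one. Together with Step 3, this proves the theorem. ∎

### 5.7 Saturating input: proof of Theorem 4

Since $|y_i|\le1$, the gains never exceed $a_0(1-2\epsilon_{\rm a}R^2)^{-n/2}$. On the event $\|W\|_{\rm op}\le3$, the norm $\|x_{\rm r}(t)\|$ is thus bounded independently of $N$ and $\sigma$. By Markov's inequality, $\|y(t)-u(t)\,{\rm sign}(w)\|\to0$ as $\sigma\to\infty$, uniformly in $N$ and $1\le t\le T$.

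The vector $\gamma=W\,{\rm sign}(w)$ has independent standard Gaussian entries. In mean absolute value over $i$, $\overline{\Delta R_i}$ approaches $(1-1/T)(R^2-a_i^2\gamma_i^2)$. By induction over trials, the gains approach

$$\big(q^na_0^{-2}+(1-q^n)\gamma_i^2/R^2\big)^{-1/2}$$

in the $4$-norm. By Lemmas 1 and 2, these limiting gains satisfy (14) for every $\theta$ above their limiting root mean square. Estimate (23) transfers this to the actual gains, and Lemma 3 gives the stated limit. Its growth follows from ${\rm E}[(b+\chi_0)^{-1}]\sim\sqrt{\pi/(2b)}$ as $b\to0$. ∎
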